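\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newcommand{\toP}{\rightarrow_{P}}
\newcommand{\toL}{\rightarrow_{\mathcal{L}}}

\begin{document}

\title{Asymptotic normality under cross-classified sampling: a proof by sorting the samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\large\bf Abstract}
\end{center}

Under cross-classified sampling, the sample is the product of two independently selected samples. Juillard, Chauvet and Ruiz-Gazen deduced a central-limit theorem for this design from a result of Chen and Rao on two-phase sampling. We give a direct proof in a few lines. The possible samples are sorted by their estimation error, and the selection is made with two independent normal variables. The standardized Horvitz-Thompson estimator then converges in probability to a linear combination of these variables. The proof evaluates no expectation, and needs no characteristic function or joint convergence in distribution. As a by-product, we show that the assumption on the ratio of the variance components may be removed when the sum of the two sample sizes tends to infinity.

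\vspace{2mm}
\noindent {\bf Some key words:} central-limit theorem, coupling, Horvitz-Thompson estimator, quantile transformation, two-phase sampling.

\vspace{1mm}
\noindent {\bf Short title:} A proof by sorting the samples

\section{Introduction}

\noindent In the French childhood survey ELFE, a baby was eligible if born in one of the sampled maternity units on one of the sampled days. This is an instance of Cross-Classified Sampling (CCS), a design studied by Vos (1964), Ohlsson (1996) and Skinner (2015). Normal confidence intervals for such a survey rest on Theorem 1 in Juillard et al.\ (2015), by which asymptotic normality passes from the two component designs to their product.

\medskip
\noindent Juillard et al.\ (2015) refer for the proof to Theorem 2 in Chen and Rao (2007), which combines a marginal and a conditional normal limit. Closely related results are due to Schenker and Welsh (1988) for multiple imputation, and to Rubin-Bleuer and Schiopu Kratina (2005, Theorem 5.1) for joint model and design-based inference. The usual way to prove such statements is to average a conditional probability, pass to the limit under the expectation, and conclude with theorems on weak convergence. Another approach to limit theorems in sampling is to choose a convenient way of drawing the sample. H\'ajek (1960) and Chauvet (2015) use it to couple one design with a simpler one.

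\medskip
\noindent In this note, we couple the design directly with the limiting normal variables. The device is classical: it is the quantile construction behind the representation theorem of Skorokhod (1956), carried out one coordinate after the other as in Rosenblatt (1952). Our contribution is to apply it to the samples themselves, after which the theorem follows at once. We are not aware of an earlier proof of the theorem along these lines. The notation is set in Section \ref{sec:design}, and the proof is in Section \ref{ssec:clt}. The remaining sections compare it with the usual arguments and give an extension, and are not needed for the proof.

\section{Sampling design and estimation error} \label{sec:design}

\subsection{Notations}

\noindent A sample $S_M$ of expected size $n_M$ is drawn with a design $p_M$ from a population $U_M$ of $N_M$ maternities. A sample $S_D$ of expected size $n_D$ is drawn with a design $p_D$ from a population $U_D$ of $N_D$ days. Under CCS,
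\begin{equation} \label{eq:design}
P(S_M=s_M,\ S_D=s_D)=p_M(s_M)\,p_D(s_D).
\end{equation}
The inclusion probabilities $\pi_i^M$ and $\pi_k^D$ are positive, and we put $N=N_MN_D$. For a variable with values $Y_{ik}$, let $Y_{i\bullet}=\sum_{k\in U_D}Y_{ik}$ and $\hat Y_{i\bullet}=\sum_{k\in S_D}Y_{ik}/\pi_k^D$. The total and its Horvitz-Thompson estimator are
\[
t_Y=\sum_{i\in U_M}Y_{i\bullet}
\qquad\text{and}\qquad
\hat t_Y=\sum_{i\in S_M}\frac{\hat Y_{i\bullet}}{\pi_i^M}.
\]
The populations, the values and the designs depend on an index $\nu$, which is not displayed. Limits are taken as $\nu\to\infty$, in distribution ($\toL$) or in probability ($\toP$).

\subsection{Decomposition of the error}

\noindent We have $N^{-1}(\hat t_Y-t_Y)=V_1+U_1$, where
\[
V_1=\frac1N\Big(\sum_{i\in S_M}\frac{Y_{i\bullet}}{\pi_i^M}-t_Y\Big)
\qquad\text{and}\qquad
U_1=\frac1N\sum_{i\in S_M}\frac{\hat Y_{i\bullet}-Y_{i\bullet}}{\pi_i^M}.
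\]
Let $\sigma_1^2=V(V_1)$ and $\sigma_2^2=V(U_1\mid S_M)$. The standardized errors are $X_1=V_1/\sigma_1$, a function of $S_M$, and $X_2=U_1/\sigma_2$, a function of $(S_M,S_D)$. Assumption (H5) below presupposes that $\sigma_1>0$. If $\sigma_2=0$ for some sample of maternities, then $U_1=0$ because $E(U_1\mid S_M)=0$, and we set $X_2=0$ and $\sigma_1/\sigma_2=\infty$. In all cases, the statistic under study is
\begin{equation} \label{eq:T}
T=\frac{N^{-1}(\hat t_Y-t_Y)}{\sqrt{\sigma_1^2+\sigma_2^2}}=w_1X_1+w_2X_2,
\qquad\text{where } w_r=\frac{\sigma_r}{\sqrt{\sigma_1^2+\sigma_2^2}}.
\end{equation}
With $\Phi$ the standard normal distribution function, we write
\[
F_1(t)=P(X_1\le t),\qquad F_2(t)=P(X_2\le t\mid S_M),\qquad
\varepsilon_r=\sup_t|F_r(t)-\Phi(t)|.
\]
We recall P\'olya's observation that $X_1\toL\mathcal N(0,1)$ is equivalent to $\varepsilon_1\to0$. Indeed, by monotonicity, $\varepsilon_1\le 1/m+\max_{0<j<m}|F_1(\Phi^{-1}(j/m))-j/m|$ for every integer $m\ge2$.

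\section{Asymptotic normality}

\subsection{The central-limit theorem} \label{ssec:clt}

\noindent The following statement is Theorem 1 in Juillard et al.\ (2015), whose labels we keep. Their assumptions (H1)--(H4) are left out, since the proof does not use them.

\begin{thm} \label{thm:clt}
Assume that
\begin{itemize}
\item[H5:] $X_1\toL\mathcal N(0,1)$, that is, $\varepsilon_1\to0$;
\item[H6:] $\varepsilon_2\toP0$;
\item[H7:] $\sigma_1^2/\sigma_2^2\toP\gamma^2$ for some constant $\gamma\ge0$.
\end{itemize}
Then $T\toL\mathcal N(0,1)$.
\end{thm}

\begin{proof}
The assumptions and the conclusion depend only on the law (\ref{eq:design}), so we are free to choose how the samples are drawn. Take two independent standard normal variables $Z_1$ and $Z_2$, the same for all $\nu$, and proceed as follows, with ties broken by any fixed rule.
\begin{enumerate}
\item Sort the possible samples $s_M$ by increasing value of $X_1(s_M)$. In this order, cut $(0,1]$ into consecutive intervals of lengths $p_M(s_M)$. Let $S_M$ be the sample whose interval contains $\Phi(Z_1)$.
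\item Select $S_D$ in the same way, with the values $X_2(S_M,s_D)$, the lengths $p_D(s_D)$ and the point $\Phi(Z_2)$.
\end{enumerate}
The two points are independent and uniform, and sorting does not alter the lengths of the intervals, so (\ref{eq:design}) holds.

At step $r$, the selected interval comes after those of all samples with a smaller value of $X_r$, and before those of all samples with a larger value. Hence
\[
F_r(X_r-)\le\Phi(Z_r)\le F_r(X_r),
\]
where $F_r(t-)$ is the left limit. As $\Phi$ is continuous, both bounds are within $\varepsilon_r$ of $\Phi(X_r)$, and so
\begin{equation} \label{eq:key}
|\Phi(X_r)-\Phi(Z_r)|\le\varepsilon_r,\qquad r=1,2.
\end{equation}
By (H5), (H6) and the continuity of $\Phi^{-1}$ on $(0,1)$, we get $X_r\toP Z_r$. By (\ref{eq:T}) and (H7),
\[
T=w_1X_1+w_2X_2\ \toP\ \frac{\gamma Z_1+Z_2}{\sqrt{1+\gamma^2}},
\]
which is a standard normal variable.
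\end{proof}

\noindent The proof also covers the case $\gamma=\infty$, where the limit is $Z_1$. It applies to any two-phase design on a finite population, with the lengths at step 2 replaced by the conditional probabilities of the second-phase samples.

\subsection{Comparison with the conditioning arguments}

\noindent We know of two other short ways to obtain Theorem \ref{thm:clt}, which we summarize in our notation. The first is the direct route to the result of Chen and Rao (2007). With $R=\sigma_1/\sigma_2$, conditioning on $S_M$ and bounded convergence give
\[
P(T\le t)=E\,\Phi\big(t\sqrt{1+R^2}-RX_1\big)+o(1).
\]
Slutsky's lemma and the Helly-Bray theorem then replace $(R,X_1)$ by $(\gamma,Z_1)$, and the resulting Gaussian integral is identified as $\Phi(t)$.

\medskip
\noindent The second goes through asymptotic independence, as in Theorem 5.1(iii) in Rubin-Bleuer and Schiopu Kratina (2005). Conditioning and bounded convergence show that the joint distribution function of $(X_1,X_2)$ factorizes in the limit. The characterization of weak convergence in the plane, the mapping theorem for weak convergence and Slutsky's lemma complete the argument. A variant uses characteristic functions and L\'evy's continuity theorem.

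\medskip
\noindent Both arguments are brief once these theorems are granted, so the saving in Section \ref{ssec:clt} lies in the tools rather than in the number of lines. The averaging and the weak convergence theorems are replaced by the single inequality (\ref{eq:key}), which holds for every outcome and every sample size. Beyond it, we use only that convergence in probability is preserved by continuous functions and implies convergence in distribution. No asymptotic independence has to be established, since $Z_1$ and $Z_2$ are independent from the outset. The mapping and Helly-Bray theorems are themselves commonly proved by the quantile construction (Billingsley, 1995, Section 25), and applying this construction to the samples removes the detour through them.

\subsection{Removing the condition on the variance ratio}

\noindent Assumption (H7) is used in the last line of the proof only, and may be replaced by
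\begin{itemize}
\item[H7b:] There are non-random $a_1,a_2$, possibly depending on $\nu$, such that $a_1^2+a_2^2=1$ and $w_r-a_r\toP0$ for $r=1,2$.
\end{itemize}
Indeed, $G=a_1Z_1+a_2Z_2$ is standard normal for every $\nu$, and under (H5), (H6) and (H7b),
\[
T-G=\sum_{r=1}^2\big\{w_r(X_r-Z_r)+(w_r-a_r)Z_r\big\}\toP0 .
\]
Since $|P(T\le t)-\Phi(t)|\le\eta+P(|T-G|>\eta)$ for any $\eta>0$, we still have $T\toL\mathcal N(0,1)$.

\medskip
\noindent This weaker condition can be deduced from the four assumptions of Juillard et al.\ (2015) that we have not yet used. Let $\Delta_{ij}^M$ and $\Delta_{kl}^D$ be the covariances of the sample membership indicators in the two designs. With positive constants which do not depend on $\nu$, these assumptions read:
\begin{itemize}
\item[H1:] $\sum_{i\in U_M}Y_{ik}^2\le\alpha_1N_M$ for all $k$, and $\sum_{k\in U_D}Y_{ik}^2\le\alpha_2N_D$ for all $i$.
\item[H2:] $\pi_k^D\ge\lambda_1n_D/N_D$ for all $k$, and $\pi_i^M\ge\lambda_2n_M/N_M$ for all $i$.
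\item[H3:] $|\Delta_{kl}^D|\le\gamma_1n_D/N_D^2$ for $k\ne l$, and $|\Delta_{ij}^M|\le\gamma_2n_M/N_M^2$ for $i\ne j$.
\item[H4:] $\sigma^2\ge\delta(n_M^{-1}+n_D^{-1})$, where $\sigma^2=N^{-2}V(\hat t_Y)$.
\end{itemize}

\begin{thm} \label{thm:noH7}
Assume that (H1)--(H6) hold and that $n_M+n_D\to\infty$. Then
\[
T\toL\mathcal N(0,1)
\qquad\text{and}\qquad
\frac{\hat t_Y-t_Y}{\sqrt{V(\hat t_Y)}}\toL\mathcal N(0,1).
\]
\end{thm}

\noindent The proof is deferred to the Appendix. It uses the fact that the same days serve for all maternities, so that $\sigma_2$ varies little with $S_M$.

\section{Conclusion}

\noindent When the samples are sorted by their errors and selected with two normal variables, the central-limit theorem for CCS reduces to taking limits in probability in a sum of two products. The same construction shows that the variance ratio need not converge, and that the true design variance may be used for standardization when $n_M+n_D\to\infty$. As in the original theorem, (H5) and (H6) are assumptions on the component designs and have to be checked for the designs at hand.

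\section{Bibliography}

\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Billingsley, P. (1995). Probability and Measure, third edition. New York, Wiley.

Chauvet, G. (2015). Coupling methods for multistage sampling. The Annals of Statistics, 43, 2484-2506.

Chen, J. and Rao, J.N.K. (2007). Asymptotic normality under two-phase sampling designs. Statistica Sinica, 17, 1047-1064.

H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5, 361-374.

Juillard, H., Chauvet, G. and Ruiz-Gazen, A. (2015). Estimation under cross-classified sampling with application to a childhood survey. arXiv:1511.00507. Published in 2017 in the Journal of the American Statistical Association, 112, 850-858.

Ohlsson, E. (1996). Cross-classified sampling. Journal of Official Statistics, 12, 241-251.

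Rosenblatt, M. (1952). Remarks on a multivariate transformation. The Annals of Mathematical Statistics, 23, 470-472.

Rubin, J. and Chauvet, G. Asymptotic properties of cross-classified sampling designs. Preprint, cited from memory.

Rubin-Bleuer, S. and Schiopu Kratina, I. (2005). On the two-phase framework for joint model and design-based inference. The Annals of Statistics, 33, 2789-2810.

Schenker, N. and Welsh, A.H. (1988). Asymptotic results for multiple imputation. The Annals of Statistics, 16, 1550-1566.

Skinner, C.J. (2015). Cross-classified sampling: some estimation theory. Statistics and Probability Letters, 104, 163-168.

Skorokhod, A.V. (1956). Limit theorems for stochastic processes. Theory of Probability and its Applications, 1, 261-290.

Vos, J.W.E. (1964). Sampling in space and time. Review of the International Statistical Institute, 32, 226-241.

\endgroup

\section{Appendix}
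\subsection*{Proof of Theorem \ref{thm:noH7}}

\noindent The decomposition (\ref{eq:anova}) below is due to Ohlsson (1996), and the order of magnitude in (\ref{eq:Q}) appears in the Appendix of Juillard et al.\ (2015). We prove both for completeness. Decompositions of this type are also used for CCS by Rubin and Chauvet. We were unable to consult their work, and claim no priority for Theorem \ref{thm:noH7}.

\medskip
\noindent Let $\xi_i=1(i\in S_M)/\pi_i^M-1$ and $\zeta_k=1(k\in S_D)/\pi_k^D-1$. With sums over $U_M\times U_D$, we have $V_1=N^{-1}\sum_{i,k}\xi_iY_{ik}$ and $U_1=W+Q$, where
\[
W=\frac1N\sum_{i,k}\zeta_kY_{ik}
\qquad\text{and}\qquad
Q=\frac1N\sum_{i,k}\xi_i\zeta_kY_{ik}.
\]
The families $(\xi_i)$ and $(\zeta_k)$ are centered and independent of each other, so $V_1$, $W$ and $Q$ are centered and uncorrelated. Writing $\tau^2=E(W^2)$ and $\rho^2=\sigma_1^2+\tau^2$, we obtain
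\begin{equation} \label{eq:anova}
\sigma^2=\rho^2+E(Q^2).
\end{equation}
Since $W$ is independent of $S_M$, the triangle inequality for the conditional $L^2$ norm gives $(\sigma_2-\tau)^2\le E(Q^2\mid S_M)$. Therefore
\begin{equation} \label{eq:sigma2}
E\{(\sigma_2-\tau)^2\}\le E(Q^2).
\end{equation}
For any real numbers $x_i$, assumptions (H2) and (H3) and the Cauchy-Schwarz inequality yield
\[
E\Big\{\Big(\sum_i\xi_ix_i\Big)^2\Big\}
\le\frac{N_M}{\lambda_2n_M}\sum_ix_i^2+\frac{\gamma_2}{\lambda_2^2n_M}\Big(\sum_i|x_i|\Big)^2
\le\kappa_2\frac{N_M}{n_M}\sum_ix_i^2,
\]
where $\kappa_r=\lambda_r^{-1}+\gamma_r\lambda_r^{-2}$. The same bound holds for the $\zeta_k$, with the factor $\kappa_1N_D/n_D$. We apply the first bound conditionally on $S_D$ with $x_i=\sum_k\zeta_kY_{ik}$, and then the second one for each $i$. With (H1) and (H4), this leads to
\begin{equation} \label{eq:Q}
E(Q^2)\le\frac{\kappa_1\kappa_2}{Nn_Mn_D}\sum_{i,k}Y_{ik}^2
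\le\frac{\kappa_1\kappa_2\alpha_1}{n_Mn_D}
\le\frac{\kappa_1\kappa_2\alpha_1}{\delta}\,\frac{\sigma^2}{n_M+n_D}.
\end{equation}
It follows from (\ref{eq:anova})--(\ref{eq:Q}) that $\rho/\sigma\to1$ and $(\sigma_2-\tau)/\rho\toP0$. Since $|\sqrt{\sigma_1^2+\sigma_2^2}-\rho|\le|\sigma_2-\tau|$, we also have $\sqrt{\sigma_1^2+\sigma_2^2}/\rho\toP1$. Thus (H7b) holds with $a_1=\sigma_1/\rho$ and $a_2=\tau/\rho$, which proves the first limit. The second statistic equals $T\sqrt{\sigma_1^2+\sigma_2^2}/\sigma$, where the factor multiplying $T$ tends to $1$ in probability, so it has the same limit. \qed

\end{document}
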